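# Ranking in Log-Concave Random Utility Models: A Short Proof by Reduction to Pairwise Comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the task of ordering $k$ items by their latent utilities from noisy full rankings or noisy winners. For log-concave noise of bounded variance, Alovisetti, Mussi and Metelli (2026) determined the sample complexity of both problems up to logarithmic factors. We give a short proof of their upper and lower bounds, for the same algorithms and under the same assumptions. The main step is the inequality $P_i\ge 2P_{ij}P_j$. Here item $i$ has at least the utility of item $j$, $P_i$ and $P_j$ are their probabilities of winning among all items, and $P_{ij}$ is the probability that $i$ beats $j$. The inequality follows from a sign argument, and it removes the need for a separate analysis of the noise under winner-only feedback. Our lower bounds also hold at every accuracy level.

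## 1 Introduction

In a Random Utility Model (RUM), an evaluator adds independent noise to the utility of each item and reports ordinal information about the result. Under **Full-Ranking** (FR) feedback the report is the whole ordering, and under **Winner-Only** (WO) feedback it is the top item. A learner must correctly order all pairs whose utilities differ by at least $\varepsilon$, with probability at least $1-\delta$.

Alovisetti, Mussi and Metelli (2026), henceforth AMM, studied this problem for log-concave noise of variance at most $V$. Up to logarithmic factors, they showed that for small $\varepsilon$ it costs $V/\varepsilon^2$ full rankings, or $V/(P_{\min}\varepsilon^2)$ winners, where $P_{\min}$ is the smallest winning probability. Their algorithms are called FR-VUR and WO-VUR.

The main result is the winner-only one. Its difficulty is that a utility gap must separate two winning probabilities multiplicatively, however strong the other items are. AMM prove this with a bound on the density at the median, two hazard-rate estimates, tail integrals of an auxiliary kernel and a layer-cake decomposition. For two items in isolation, the classical inequality of Gauss already suffices. This suggests a question.

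> Does the separation of two items among $k$ follow from their separation in a head-to-head comparison?

We show that it does, and we reprove all four theorems of AMM, keeping their numbering.

- **Reduction to Two Items.** Lemma 2 proves $P_i\ge 2P_{ij}P_j$ from the monotonicity of a single ratio. It replaces the whole analytic argument just described.
- **One Analysis for Both Algorithms.** One application of the Chernoff bound controls both correctness and stopping. No empirical Bernstein theorem or concentration theorem for the sample variance is invoked.
- **One Argument for Both Lower Bounds.** We tie two items and then lower one of them by $\varepsilon$. Each divergence estimate takes one line, and $\varepsilon$ need not be small.

Appendix A compares the proofs and credits the ideas we borrow.

## 2 Preliminaries

We write $[k]=\{1,\dots,k\}$. A ranking is a permutation $\sigma$ of $[k]$, with $\sigma(i)$ the position of item $i$. Constants hidden by $\mathcal O$ are universal.

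**Log-concavity.** An absolutely continuous log-concave law on $\mathbb R$ has a log-concave density (Borell, 1975). Convolution preserves log-concavity of densities (Prékopa, 1973). The survival function $S(x)=\nu((x,\infty))$ of a log-concave law $\nu$ is log-concave, by the definition applied to half-lines. Concave functions have non-increasing increments, so for every $t\ge0$,

$$
x\longmapsto \frac{S(x-t)}{S(x)}\quad\text{is non-decreasing on }\{S>0\}. \tag{1}
$$

**Relative entropy.** Let $d(x,y)$ be the Kullback–Leibler divergence between Bernoulli laws of means $x$ and $y$. Besides the data-processing inequality, we use two standard facts.

The first is the Chernoff bound (Hoeffding, 1963, Theorem 1). If $\hat p$ is the average of $n$ independent Bernoulli variables of mean $p\in(0,1)$, then

$$
\mathbb P[d(\hat p,p)>\lambda]\le 2e^{-n\lambda}\qquad(\lambda>0). \tag{2}
$$

The second is the change-of-measure inequality (Kaufmann et al., 2016, Lemma 1, with one arm). Suppose the observations are i.i.d. with law $\mu$ under $\mathbb P$ and law $\mu'$ under $\mathbb P'$, where $\mu$ and $\mu'$ are mutually absolutely continuous. For an almost surely finite stopping time $T$ and an event $B$ determined by time $T$,

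$$
\mathbb E[T]\,\mathrm{D_{KL}}(\mu\,\|\,\mu')\ge d(\mathbb P[B],\mathbb P'[B]). \tag{3}
$$

## 3 Problem Formulation

The model, the objective and both algorithms are those of AMM.

### 3.1 Feedback-generation Process

Fix $k\ge2$ and a known $V>0$. An *instance* consists of a vector $\boldsymbol u\in\mathbb R^k$ and a centered, absolutely continuous, log-concave law $\nu$ of variance at most $V$. Each round independently draws $U_i=u_i+N_i$, where $N_1,\dots,N_k$ are i.i.d. with law $\nu$. The learner sees the decreasing order of the $U_i$ (FR) or the index of the largest (WO).

### 3.2 The PAC Objective

**Definition 1** ($\varepsilon$-accuracy). A ranking $\sigma$ is *$\varepsilon$-accurate* if $\sigma(i)<\sigma(j)$ whenever $u_i-u_j\ge\varepsilon$.

**Definition 2** (PAC objective). An algorithm consists of an almost surely finite stopping time $T$ and a ranking $\hat\sigma$ determined by the first $T$ observations. It is *$(\varepsilon,\delta)$-PAC* if, on every admissible instance, $\hat\sigma$ is $\varepsilon$-accurate with probability at least $1-\delta$. Its sample complexity is $\mathbb E[T]$.

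Under FR feedback all instances are admissible. Under WO feedback we impose the condition of Section 5.1.

### 3.3 The Confidence Radius

Both algorithms track the empirical frequencies of $m\le k^2$ events. For $n\ge2$ and $x\in[0,1]$, put

$$
\delta_n=\frac{3\delta}{\pi^2mn^2},\qquad
\lambda_n=\frac{\log(4/\delta_n)}{n-1},\qquad
r_n(x)=\sqrt{2\lambda_n\,x(1-x)}+\frac73\lambda_n .
$$

A binary sample with average $x$ has unbiased sample variance $nx(1-x)/(n-1)$. Thus $r_n(x)$ is exactly the radius in AMM's stopping rules.

Let $\mathcal C_n$ be the event that every tracked probability $p$ and its frequency $\hat p$ after $n$ rounds satisfy

$$
|\hat p-p|\le r_n(\hat p)\le 2r_n(p). \tag{4}
$$

Lemma 3 in Appendix D shows that $\sum_{n\ge2}\mathbb P[\mathcal C_n^c]\le\delta$.

## 4 Full-Ranking Feedback

### 4.1 The Full-Ranking Resolution Factor

For $i\ne j$, let $P_{ij}=\mathbb P[U_i>U_j]$, and set

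$$
\eta_{\rm FR}=\min\Big\{\frac23,\frac{\varepsilon}{\sqrt{6V}}\Big\}.
$$

**Lemma 1** (Two items). *If $u_i-u_j\ge\varepsilon$, then $2P_{ij}\ge1+\eta_{\rm FR}$.*

As AMM observe, this is Gauss's inequality for $N_j-N_i$. Appendix B.1 includes its short proof. Our upper bounds use the variance assumption nowhere else.

### 4.2 The FR-VUR Algorithm

The algorithm tracks the $m=\binom k2$ comparisons. Let $P_{ij}^n=1-P_{ji}^n$ be the fraction of the first $n$ rounds in which $i$ precedes $j$.

**Stopping rule.** $T$ is the first $n\ge2$ with $r_n(P^n_{ij})<\eta_{\rm FR}/4$ for all $i\neq j$.

**Output recommendation.** Draw an edge $i\to j$ when $P^T_{ij}>1/2+\eta_{\rm FR}/4$. Return a topological order of this graph, or any ranking if it has a cycle.

**Theorem 1** (Upper bound for FR-VUR). *Let $\varepsilon>0$, $\delta\in(0,1)$ and $Q=\max_{i\ne j}P_{ij}(1-P_{ij})$. FR-VUR is $(\varepsilon,\delta)$-PAC and, with $0\log0=0$,*

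$$
\mathbb E[T]=\mathcal O\Big(\frac{Q}{\eta_{\rm FR}^2}\log\frac{Qk}{\eta_{\rm FR}^2\delta}+\frac1{\eta_{\rm FR}}\log\frac{k}{\eta_{\rm FR}\delta}\Big).
$$

The proof is in Appendix B.2.

### 4.3 Information-theoretic Lower Bound

**Theorem 2** (Lower bound under FR feedback). *Let $\varepsilon>0$ and $\delta\in(0,1/4]$. There is an instance on which every $(\varepsilon,\delta)$-PAC algorithm with FR feedback satisfies*

$$
\mathbb E[T]\ge\frac{V}{5\varepsilon^2}\log\frac1\delta .
$$

The proof is in Appendix B.3.

## 5 Winner-Only Feedback

Now let $k\ge3$. Write $P_i$ for the probability that item $i$ wins, and $P_{\min}=\min_iP_i$.

### 5.1 Observability Assumption

Let $a<b$ be the endpoints of the support of $\nu$, possibly infinite, and let $\Delta_u=\max_iu_i-\min_iu_i$. An instance is admissible if $\Delta_u<b-a$.

This gives $P_{\min}>0$. Indeed, choose $s>a$ with $s+\Delta_u<b$. With positive probability, $N_i>s+\Delta_u$ and all other noises are below $s$, in which case $i$ wins.

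### 5.2 The Winner-Only Resolution Factor

The following inequality is the main step of the paper. It is proved in Appendix C.1.

**Lemma 2** (Reduction to two items). *If $i\neq j$ and $u_i\ge u_j$, then $P_i\ge2P_{ij}P_j$.*

WO-VUR uses the parameter

$$
\eta_{\rm WO}=\frac{e-1}{3e+1}\min\Big\{1,\frac{\varepsilon}{\sqrt{3V}}\Big\}.
$$

The prefactor is below $1/3$, while $\eta_{\rm FR}\ge\frac23\min\{1,\varepsilon/\sqrt{3V}\}$. Hence $\eta_{\rm FR}\ge2\eta_{\rm WO}$, and Lemmas 1 and 2 give

$$
u_i-u_j\ge\varepsilon\quad\Longrightarrow\quad P_i\ge(1+2\eta_{\rm WO})P_j. \tag{5}
$$

### 5.3 The WO-VUR Algorithm

The algorithm tracks $m=k$ events. Let $P_i^n$ be the fraction of the first $n$ rounds won by $i$.

**Stopping rule.** $T$ is the first $n\ge2$ with $r_n(P_i^n)<\eta_{\rm WO}P_i^n/2$ for all $i$.

**Output recommendation.** Sort the items by decreasing $P_i^T$, breaking ties by index.

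**Theorem 3** (Upper bound for WO-VUR). *Let $\varepsilon>0$ and $\delta\in(0,1)$. WO-VUR is $(\varepsilon,\delta)$-PAC and, on every admissible instance,*

$$
\mathbb E[T]=\mathcal O\Big(\frac1{P_{\min}\eta_{\rm WO}^2}\log\frac{k}{P_{\min}\eta_{\rm WO}^2\delta}\Big).
$$

For $\varepsilon\le\sqrt{3V}$, the factor in front of the logarithm is of order $V/(P_{\min}\varepsilon^2)$. The proof is in Appendix C.2.

### 5.4 Information-theoretic Lower Bound

**Theorem 4** (Lower bound under WO feedback). *Let $k\ge3$, $p\in(0,1/k]$, $\varepsilon>0$ and $\delta\in(0,1/4]$. There is an admissible instance with $P_{\min}=p$ on which every $(\varepsilon,\delta)$-PAC algorithm with WO feedback satisfies*

$$
\mathbb E[T]\ge\frac{V}{10\,p\,\varepsilon^2}\log\frac1\delta .
$$

The proof is in Appendix C.3.

## 6 Open Challenges

The upper bounds contain a $\log k$ term that the lower bounds lack, and we have not addressed this gap. Also, Lemma 2 uses log-concavity only through (1). It would be useful to know which weaker tail conditions still allow winning probabilities to be compared through two-item probabilities.

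## Appendix A Related Works

Theorems 1–4 are due to AMM, apart from the explicit constants and the wider range of $\varepsilon$. Theirs is the only earlier proof we know. Saha and Gopalan (2019) studied PAC ranking in the Plackett–Luce model, with accuracy measured on the Plackett–Luce weights.

**Comparison with AMM.** Lemma 2 replaces their Appendix D.2. Our Lemma 3 replaces their two appeals to Maurer and Pontil (2009), using the standard relaxation of the Chernoff bound to a variance-sensitive one. The passage from confidence intervals to a correct ranking follows AMM, as does the tail-sum bound on $\mathbb E[T]$.

For Theorem 2, AMM compute a divergence between Plackett–Luce rankings position by position. We avoid this by revealing the perturbed utilities to the learner, an idea that underlies the oracle bound of Hajek et al. (2014).

For Theorem 4, we keep AMM's Gumbel noise and their use of (3). They swap two utilities, which keeps $P_{\min}$ equal in the two instances but requires $\varepsilon$ to be small in terms of $V$, $k$ and $P_{\min}$. Starting from a tie removes that requirement.

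**Comparison with Saha and Gopalan (2020).** Conditioning on the best of the remaining items comes from their variational bound on $P_i/P_j$. They evaluate that bound separately for several noise families. The step added here is the comparison with $2P_{ij}$, which treats all log-concave laws at once.

**Log-concavity in Discrete Choice.** In symmetric models of price competition with log-concave noise, adding competitors makes demand more sensitive to price (Anderson et al., 1995; Zhou, 2017). Lemma 2 is an analogue for finite gaps and unequal utilities. Its proof is a single-crossing argument, a familiar technique for monotone hazard rates.

## Appendix B Technical Results and Proofs for Section 4

### B.1 The Two-item Bound

*Proof of Lemma 1.* We use the classical tangent-line proof of Gauss's inequality (see Cramér, 1946; Pukelsheim, 1994). Let $Z=N_j-N_i$ and $R(s)=\mathbb P[|Z|>s]$. By symmetry, $2P_{ij}\ge2\,\mathbb P[Z<\varepsilon]=2-R(\varepsilon)$. Since $R$ is non-increasing, it suffices to show $R(\varepsilon)\le1-x$ when $x:=\varepsilon/\sqrt{6V}\le2/3$. We may assume $R(\varepsilon)>0$.

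The density of $Z$ is even and log-concave, hence non-increasing on $[0,\infty)$. So $R$ is convex and lies above a supporting line $\alpha-\beta s$ at $s=\varepsilon$. Here $0<\alpha\le R(0)=1$, and $\beta>0$ because $R$ tends to zero. Then

$$
2V\ge\mathbb E[Z^2]=\int_0^\infty2sR(s)\,ds\ge\int_0^{\alpha/\beta}2s(\alpha-\beta s)\,ds=\frac{\alpha^3}{3\beta^2}.
$$

Therefore $R(\varepsilon)=\alpha-\beta\varepsilon\le\alpha-\alpha^{3/2}x\le1-x$. The last step holds because $\alpha-\alpha^{3/2}x$ is non-decreasing in $\alpha\in[0,1]$ when $x\le2/3$. ∎

### B.2 Sample Complexity Upper Bound

*Proof of Theorem 1.* Write $\eta=\eta_{\rm FR}$.

**Stopping.** Let $L=\max\{Q/\eta^2,1/\eta\}$. If $\lambda_n\le1/(512L)$, then $r_n(P_{ij})\le\eta/16+7\eta/1536<\eta/8$ for all pairs. By (4), the stopping condition then holds on $\mathcal C_n$. Lemma 4 gives $\mathbb E[T]=\mathcal O(L\log(Lk/\delta))$.

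The quantity $L\log(Lk/\delta)$ is one of the two summands in the theorem. The first summand is at least $-1/e$ and the second exceeds $1$, so each is at most twice their sum. This gives the stated bound.

**Correctness.** With probability at least $1-\delta$ all $\mathcal C_n$ occur, and then $|P^T_{ij}-P_{ij}|<\eta/4$ for all pairs. An edge $i\to j$ forces $P_{ij}>1/2$, hence $u_i>u_j$, so the graph is acyclic. If $u_i-u_j\ge\varepsilon$, Lemma 1 gives $P^T_{ij}>1/2+\eta/4$, so $i$ is placed before $j$. ∎

### B.3 Information-theoretic Lower Bound

*Proof of Theorem 2.* Take $\boldsymbol u=0$ and Gaussian noise of variance $V$. Let $\mu$ be the law of the observed ranking, and $\mu_j$ its law after $u_j$ is lowered by $\varepsilon$. The ranking is a function of $(U_1,\dots,U_k)$, and only coordinate $j$ changes law. By data processing,

$$
\mathrm{D_{KL}}(\mu\,\|\,\mu_j)\le \mathrm{D_{KL}}\big(\mathcal N(0,V)\,\|\,\mathcal N(-\varepsilon,V)\big)=\frac{\varepsilon^2}{2V}.
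$$

Apply Lemma 5. ∎

## Appendix C Technical Results and Proofs for Section 5

### C.1 Reduction to Two Items

*Proof of Lemma 2.* Let $t=u_i-u_j\ge0$ and $M=\max_{\ell\ne i,j}U_\ell-u_j$, and let $Y\sim\nu$ be independent of $M$. Define

$$
h(x)=S(x-t)-2P_{ij}\,S(x).
$$

Since $\mathbb E[S(Y-t)]=P_{ij}$ and $\mathbb E[S(Y)]=1/2$, we have $\mathbb E[h(Y)]=0$.

Item $i$ wins when $N_i>\max\{N_j,M\}-t$. Up to a null event, item $j$ wins only if $N_j>\max\{N_i,M\}$. Hence

$$
P_i-2P_{ij}P_j\ge\mathbb E\big[h(\max\{Y,M\})\big],
$$

and it suffices to prove $\mathbb E[h(\max\{Y,z\})]\ge0$ for each fixed $z\in\mathbb R$. We claim that

$$
y\le z\ \text{ and }\ h(z)<0\quad\Longrightarrow\quad h(y)\le h(z). \tag{6}
$$

Indeed, $h(z)<0$ forces $S(z)>0$, and on $(-\infty,z]$ we can write

$$
-h(x)=S(x)\cdot\Big(2P_{ij}-\frac{S(x-t)}{S(x)}\Big).
$$

Both factors are positive at $z$ and non-increasing, the second by (1). So their product is non-increasing, which proves (6).

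If $h(z)<0$, then (6) gives $h(\max\{Y,z\})\ge h(Y)$, and the right side has mean zero. If $h(z)\ge0$, then (6) rules out a negative value of $h$ to the right of $z$, so $h(\max\{Y,z\})\ge0$. ∎

### C.2 Sample Complexity Upper Bound

*Proof of Theorem 3.* Write $\eta=\eta_{\rm WO}<1$.

**Stopping.** If $\lambda_n\le P_{\min}\eta^2/512$, then for every $i$,

$$
r_n(P_i)\le\frac{\eta P_i}{16}+\frac{7\eta^2P_i}{1536}<\frac{\eta P_i}{8}.
$$

On $\mathcal C_n$, (4) then gives $|P_i^n-P_i|\le r_n(P_i^n)<\eta P_i/4$. In particular $P_i^n>P_i/2$, so $r_n(P_i^n)<\eta P_i^n/2$ and the stopping condition holds. Lemma 4 with $A=512/(P_{\min}\eta^2)$ gives the bound on $\mathbb E[T]$.

**Correctness.** With probability at least $1-\delta$ all $\mathcal C_n$ occur, and then $|P_\ell^T-P_\ell|<\eta P_\ell^T/2$ for every $\ell$. If $j$ is placed before $i$, then $P_i^T\le P_j^T$, so

$$
P_i<\Big(1+\frac\eta2\Big)P_j^T<\frac{2+\eta}{2-\eta}\,P_j\le(1+2\eta)P_j .
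$$

By (5), $u_i-u_j<\varepsilon$. ∎

### C.3 Information-theoretic Lower Bound

*Proof of Theorem 4.* Take centered Gumbel noise of scale $\beta=\sqrt{6V}/\pi$. It is log-concave, has variance $V$ and has full support, so every utility vector is admissible. The winning probabilities are proportional to $e^{u_\ell/\beta}$. We can therefore choose $\boldsymbol u$ so that $P_1=P_2=p$ and $P_\ell=(1-2p)/(k-2)\ge p$ for $\ell\ge3$. Then $u_1=u_2$ and $P_{\min}=p$.

Let $\mu$ be the law of the winner, $\mu_j$ its law after $u_j$ is lowered by $\varepsilon$, and $\theta=\varepsilon/\beta$. For $j\in\{1,2\}$, we obtain $\mu_j$ by multiplying $P_j$ by $e^{-\theta}$ and dividing all weights by $1-p+pe^{-\theta}$. Thus

$$
\mathrm{D_{KL}}(\mu\,\|\,\mu_j)=p\theta+\log(1-p+pe^{-\theta})\le p(\theta-1+e^{-\theta})\le\frac{p\theta^2}2\le\frac{p\varepsilon^2}{V},
$$

where the last step uses $\pi^2\le12$. Apply Lemma 5. ∎

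## Appendix D Auxiliary Results

### D.1 Concentration Bound

**Lemma 3.** *The events of Section 3.3 satisfy $\sum_{n\ge2}\mathbb P[\mathcal C_n^c]\le\delta$.*

*Proof.* Fix $n$ and one tracked event, and let $D=|\hat p-p|$. If $p\in\{0,1\}$, then $D=0$ almost surely and (4) holds. Otherwise, by (2), $d(\hat p,p)\le\lambda_n$ except with probability at most $\delta_n$. Assume this bound holds and $D>0$.

Let $y$ be either $p$ or $\hat p$. Every $z$ between them satisfies $z(1-z)\le y(1-y)+D$, so

$$
\lambda_n\ge d(\hat p,p)=\int_{\hat p}^{p}\frac{z-\hat p}{z(1-z)}\,dz\ge\frac{D^2}{2\,(y(1-y)+D)}.
$$

Solving for $D$ gives $D\le\sqrt{2\lambda_ny(1-y)}+2\lambda_n\le r_n(y)$. Taking $y=\hat p$ proves the first half of (4). Taking $y=p$, and using $2\lambda_n\le r_n(p)$, proves the second:

$$
r_n(\hat p)\le r_n(p)+\sqrt{2\lambda_nD}\le2r_n(p).
$$

A union bound finishes the proof, since $\sum_nm\delta_n\le\delta$. ∎

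### D.2 Bounding the Sample Complexity

**Lemma 4.** *Let $A\ge1$. Suppose that $T\le n$ on $\mathcal C_n$ for every $n\ge2$ with $\lambda_n\le1/A$. Then $\mathbb E[T]\le8A\log(32Ak/\delta)+2$.*

*Proof.* Let $n_0=\lceil8A\log(32Ak/\delta)\rceil$. We have $4/\delta_n\le(4kn/\delta)^2$ and $\log\frac n{8A}\le\frac n{8A}$. So for $n\ge n_0$,

$$
\lambda_n\le\frac4n\log\frac{4kn}\delta\le\frac4n\Big(\log\frac{32Ak}\delta+\frac n{8A}\Big)\le\frac1A .
$$

By Lemma 3, $\mathbb E[T]=\sum_{n\ge0}\mathbb P[T>n]\le n_0+\sum_{n\ge n_0}\mathbb P[\mathcal C_n^c]\le n_0+1$. ∎

### D.3 Change of Measure at a Tie

**Lemma 5.** *Consider an instance with full-support noise and $u_1=u_2$. Let $\mu$ be the law of one observation, and $\mu_j$ its law after $u_j$ is lowered by $\varepsilon$. Suppose that $\mathrm{D_{KL}}(\mu\,\|\,\mu_j)\le\kappa$ for $j=1,2$. If $\delta\le1/4$, every $(\varepsilon,\delta)$-PAC algorithm has $\mathbb E[T]\ge\log(1/\delta)/(10\kappa)$ on this instance.*

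*Proof.* For some $j\in\{1,2\}$, the output places $j$ ahead of the other tied item with probability at least $1/2$. Once $u_j$ is lowered by $\varepsilon$, this event is an error and has probability at most $\delta$. Every observation has positive probability under both laws, so (3) gives

$$
\kappa\,\mathbb E[T]\ge d\big(\tfrac12,\delta\big)=\frac12\log\frac1{4\delta(1-\delta)}\ge\frac1{10}\log\frac1\delta .
$$

The last inequality is equivalent to $4^5\delta^4(1-\delta)^5\le1$. The left side increases on $(0,1/4]$ and equals $243/256$ at $\delta=1/4$. ∎
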